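# High-Dimensional Beta Regression with the Lasso: Global Landscape, Optimal Rates, and Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-penalized negative log-likelihood of Beta regression is not convex. For an $s$-sparse target in $\mathbb R^p$, Ramezani and Slawski proved an $\ell_1$-error bound of order $s\log(n)\sqrt{\log(p)/n}$. Their bound applies to stationary points that already lie near the target, and it needs bounded linear predictors and a known scale parameter. We show that every stationary point in $\mathbb R^p$ has $\ell_q$-error of order $s^{1/q}\sqrt{\log(ep/s)/n}$, $1\le q\le2$, once $n\gtrsim s\log(ep/s)$. The predictors need only be sub-Gaussian and non-degenerate, and the target may be arbitrarily large. For bounded targets the error also decreases like $(1+\phi^*)^{-1/2}$ in the scale parameter $\phi^*$, and a minimax lower bound matches it in $n,p,s$ and $\phi^*$. For such targets we further prove that the stationary point is unique under a slightly stronger sample size condition, and that estimating $\phi^*$ costs nothing in the rate. The proofs rest on a Lipschitz minorant of the directional derivative of the loss that is valid on the whole real line.

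## 1 Introduction

When the outcome is a continuous proportion, a standard choice is the Beta regression model [5]. The logit of the mean is linear in the predictors, and a scale parameter $\phi^*$ governs the variance. If the number of predictors $p$ is large compared with the sample size $n$, it is natural to add an $\ell_1$-penalty to the negative log-likelihood. The resulting objective is not convex, so a useful theory must cover whichever stationary point an algorithm finds.

Ramezani and Slawski [15, Theorem 1] showed that stationary points in a small ball around the $s$-sparse target $\beta^*$ have $\ell_1$-error $O(s\log(n)\sqrt{\log(p)/n})$. They left open whether the factor $\log n$ is needed and whether proximal gradient descent reaches that ball. They also proposed studying the $\ell_2$-error and the prediction error.

We settle these questions. Theorem 1 covers all exact and approximate stationary points in $\mathbb R^p$. It removes the factor $\log n$, replaces $\log p$ by $\log(ep/s)$, and drops the boundedness assumption of [15]. Theorem 2 shows that the rate is minimax optimal. Theorem 3 gives conditions under which there is just one stationary point, and Theorem 4 treats unknown $\phi^*$.

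The obstacle is that, away from $\beta^*$, the derivative of the loss can be exponentially large in the true linear predictor. However, these large values have the sign that pushes a gradient step back towards $\beta^*$. A lower bound can therefore discard them, and what remains has light tails uniformly in $\beta^*$.

*Related work.* The closest result is that of [15], which uses the local framework of Elsener and van de Geer [4]. Penalized Beta regression with fixed $p$ is analyzed in [19], and Mai [8] studies a tempered posterior in high dimensions.

For general non-convex losses, Loh and Wainwright [7] control stationary points under restricted strong convexity and an $\ell_1$ side constraint. Mei, Bai and Montanari [11] obtain error bounds and uniqueness on a Euclidean ball. They assume almost surely bounded gradients, which the Beta loss does not have. Beyhum and Portier [3] allow an unrestricted domain and obtain the rate $s\sqrt{\log(np)/n}$, but only for global minimizers.

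We borrow several ideas. As in [4, 7, 11, 15], we test the gradient in the direction $\beta-\beta^*$ and use contraction and peeling. Passing to a truncated minorant is familiar from work on restricted strong convexity [13] and from the small-ball method [12]. Our uniqueness proof follows the plan of [11], first sparsity and then restricted convexity. For least squares, the Lasso is known to attain the rate with $\log(ep/s)$ [2].

*Outline.* §2 describes the estimators and their computation. §3 states the results, which are proved in the appendix. §4 concludes.

**Notation.** Unless stated otherwise, $C,c>0$ depend only on the constants $K,\gamma$ of §3 and may change between occurrences.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mu(t)$ | $e^t/(1+e^t)$ | $\Psi$ | digamma function |
| $Z$ | $\log\{Y/(1-Y)\}$ | $t^*$ | $X^\top\beta^*$ |
| $s$ | integer in $[1,p]$ with $\lVert\beta^*\rVert_0\le s$ | $\Lambda$ | $\log(ep/s)$ |
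| $P_n$ | sample average | $P$, $\mathbf E$ | expectation |

## 2 Methodology

### 2.1 Approach

We observe i.i.d. copies $(X_i,Y_i)_{i=1}^n$ of $(X,Y)$. Given $X$, the response is Beta distributed with shape parameters $\phi^*\mu(t^*)$ and $\phi^*(1-\mu(t^*))$. An intercept may be included in $X$.

**Penalized likelihood.** With $\mathsf B$ the Beta function, the loss at linear predictor $t$ and scale $\phi$ is
$$\ell_\phi(t)=\log\mathsf B\big(\phi\mu(t),\phi(1-\mu(t))\big)-\{\phi\mu(t)-1\}\log Y-\{\phi(1-\mu(t))-1\}\log(1-Y).$$
Its derivative is
$$\ell_\phi'(t)=w_\phi(t)\{m_\phi(t)-Z\},\qquad w_\phi=\phi\mu',\qquad m_\phi=\Psi(\phi\mu)-\Psi(\phi(1-\mu)).\tag{1}$$
We omit the subscript when $\phi=\phi^*$. Let $R_n(\beta,\phi)=P_n\ell_\phi(X^\top\beta)$ and $R(\beta)=\mathbf E R_n(\beta,\phi^*)$. The objective is
$$F(\beta)=R_n(\beta,\phi)+\lambda\|\beta\|_1,\qquad\beta\in\mathbb R^p.\tag{2}$$
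For fixed $\phi$, each loss term is bounded below, being smallest where $m_\phi(t)=Z_i$. So $F$ is coercive and has a minimizer.

Gradients are taken in $\beta$. We call $\beta$ *stationary for* $(\phi,\lambda)$ if $\nabla R_n(\beta,\phi)+\lambda z=0$ for some $z\in\partial\|\beta\|_1$. We call it *nearly stationary* if $\|\nabla R_n(\beta,\phi)+\lambda z\|_\infty\le\lambda/2$ for some such $z$.

**Unknown scale.** Minimizing (2) jointly in $(\beta,\phi)$ is ill-posed when the design matrix has rank $n$. Some $\beta$ then has $\mu(X_i^\top\beta)=Y_i$ for all $i$, and Stirling's formula gives $R_n(\beta,\phi)=-\frac12\log\phi+O(1)$ as $\phi\to\infty$.

We use a plug-in value instead. Let $\widetilde\beta$ minimize the convex function
$$P_n\{\log(1+e^{X^\top\beta})-YX^\top\beta\}+\widetilde\lambda\|\beta\|_1 .$$
This is the penalized form of the quasi-likelihood of [14], suggested in [15] for initialization. Then set
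$$\widehat\phi=\frac{P_n\,Y(1-Y)}{P_n\{Y-\mu(X^\top\widetilde\beta)\}^2},\qquad\widehat\lambda=\widetilde\lambda\sqrt{1+\widehat\phi}.\tag{3}$$

### 2.2 Optimization Algorithm

For fixed $(\phi,\lambda)$, proximal gradient descent [1, 15] iterates
$$\beta^{(k+1)}=\mathsf S_{\lambda/\mathcal L}\big(\beta^{(k)}-\nabla R_n(\beta^{(k)},\phi)/\mathcal L\big),\tag{4}$$
where $\mathsf S$ is soft thresholding. We take $\mathcal L$ to be the largest eigenvalue of $P_n[\{2+\phi(1+|Z|)\}XX^\top]$. By Lemma A.1(iii), this is a global Lipschitz constant of the gradient.

A step of Euclidean length $h$ lowers $F$ by at least $\mathcal Lh^2/2$. By the optimality condition of the proximal map, it ends at a point where $\|\nabla R_n+\lambda z\|_2\le2\mathcal Lh$ for some subgradient $z$. Hence, from any start, all but at most
$$32\,\mathcal L\,\{F(\beta^{(0)})-\min F\}/\lambda^2\tag{5}$$
of the iterates $\beta^{(1)},\beta^{(2)},\dots$ are nearly stationary. Moreover, the iterates are bounded and their limit points are stationary.

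## 3 Analysis

**Assumptions.**

- **(A1)** $\mathbf E\exp\{(X^\top v)^2/K^2\}\le2$ for all unit vectors $v$.
- **(A2)** $\mathbf E(X^\top v)^2\ge\gamma>0$ for all unit vectors $v$.

Up to constants, these are the first two assumptions of [15]. The second is stated there as $\nabla^2R(\beta^*)\succeq\underline\mu I$, and Lemma A.1 gives
$$\tfrac14\mathbf E XX^\top\preceq\nabla^2R(\beta^*)\preceq(1+\phi^*/4)\,\mathbf E XX^\top .$$

We do not use the third assumption of [15], that $|X^\top\beta|\le h$ almost surely for all $\beta$ within distance $\eta$ of $\beta^*$. That assumption excludes Gaussian designs. It also forces $\|X\|_2\le h/\eta$, so taking traces gives $p\le(1+\phi^*/4)h^2/(\eta^2\underline\mu)$. With its constants held fixed, it therefore allows only bounded $p$.

The following lemma takes the place of local strong convexity. Put $\tau^2=1+w(t^*)$.

**Lemma 1.** *There are a universal constant $C$, random variables $V,W$, and a random function $H:\mathbb R\to\mathbb R$, all determined by $(X,Y)$, with the following properties. The variable $V-2$ is standard exponential and independent of $X$, and*

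1. *$H(0)=0$ and $d\,\ell'(t^*+d)\ge H(d)$ for all $d\in\mathbb R$;*
2. *$\mathbf E[H(d)\mid X]\ge\frac1{16}\min(\tau^2d^2,|d|)$ for all $d\in\mathbb R$;*
3. *the Lipschitz constant of $H$, as well as $|W|$ and $\sup_d\big|H(d)-W|d|\big|$, is at most $C\tau V$.*

Our main result involves
$$J=1+\phi^*e^{-C_0\|\beta^*\|_2}\ \ge1,$$
where $C_0$ depends only on $K$ and $\gamma$.

**Theorem 1.** *Assume (A1) and (A2). There are $C,c>0$, depending only on $K,\gamma$, such that the following holds for every $\phi^*>0$ and every $s$-sparse $\beta^*$. Let*
$$C\sqrt{\frac{(1+\phi^*)\log(ep/s)}n}\le\lambda\le\frac c{\sqrt s}.\tag{6}$$
*Then (a) and (b) hold with probability at least*
$$1-C\log(2+\phi^*)\exp\Big(-\frac{c\,ns\lambda^2}{1+\phi^*}\Big)-Ce^{-c\sqrt n}.\tag{7}$$

*(a) Every $\widehat\beta\in\mathbb R^p$ that is nearly stationary for $(\phi^*,\lambda)$ satisfies*
$$\|\widehat\beta-\beta^*\|_q\le\frac{Cs^{1/q}\lambda}J\quad(1\le q\le2),\qquad R(\widehat\beta)-R(\beta^*)\le\frac{C(1+\phi^*)s\lambda^2}{J^2}.$$

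*(b) Simultaneously for all $\phi$ with $\zeta:=|\phi^*/\phi-1|\le c$, every $\widehat\beta\in\mathbb R^p$ that is nearly stationary for $(\phi,\lambda)$ satisfies*
$$\|\widehat\beta-\beta^*\|_2\le\frac{C(\lambda\sqrt s+\zeta)}J,\qquad\|\widehat\beta-\beta^*\|_1\le\frac{C(\lambda\sqrt s+\zeta)^2}{\lambda J}.$$

The range (6) is non-empty once $n\ge C(1+\phi^*)s\log(ep/s)$. Take $\lambda$ at its lower end. For fixed $\phi^*$, the $\ell_1$-error is then $O(s\sqrt{\log(ep/s)/n})$, however large $\beta^*$ is. If $\|\beta^*\|_2\le B$, then with $C_B$ depending only on $K,\gamma,B$,
$$\|\widehat\beta-\beta^*\|_q\le C_B\,s^{1/q}\sqrt{\frac{\log(ep/s)}{n(1+\phi^*)}},\qquad R(\widehat\beta)-R(\beta^*)\le C_B\frac{s\log(ep/s)}n.\tag{8}$$
By (5), algorithm (4) attains these bounds from any starting point. The upper limit in (6) excludes only values of $\lambda$ for which an $\ell_1$-bound of order $s\lambda$ is at least of order $\sqrt s$.

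No estimator improves on the estimation rate in (8), even if it knows $\phi^*$.

**Theorem 2.** *Assume (A1), $s\le p/4$ and $s\log(ep/s)\le n(1+\phi^*)$. For $1\le q\le2$,*
$$\inf_{\widehat\beta}\ \sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|_2\le1}\mathbf P\left(\|\widehat\beta-\beta^*\|_q\ge c\,s^{1/q}\sqrt{\frac{\log(ep/s)}{n(1+\phi^*)}}\right)\ge\frac13 .$$

With a slightly larger sample, all stationary points coincide.

**Theorem 3.** *Assume (A1), (A2), $\|\beta^*\|_2\le B$ and $\phi^*\le B$. There is $C$, depending only on $K,\gamma,B$, such that if*
$$\lambda\ge C\sqrt{\log(np)/n}\qquad\text{and}\qquad s\lambda^2\le e^{-C\sqrt{\log n}},$$
*then with probability at least $1-C/n$ exactly one point of $\mathbb R^p$ is stationary for $(\phi^*,\lambda)$.*

That point is the global minimizer of (2), and by §2.2 the iterates (4) converge to it from every start. The conditions allow $s\log p$ to be as large as $n^{1-o(1)}$.

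Finally, Theorem 1(b) is uniform in $\phi$, so the scale can be estimated without splitting the sample.

**Theorem 4.** *Assume (A1), (A2), $\|\beta^*\|_2\le B$ and $\phi^*\ge1/B$. There are $C,c>0$, depending only on $K,\gamma,B$, such that the following holds. Let*
$$C\sqrt{\log(ep/s)/n}\le\widetilde\lambda\le c/\sqrt{(1+\phi^*)s}.$$
*With probability at least $1-C\log(2+\phi^*)e^{-cns\widetilde\lambda^2}-Ce^{-c\sqrt n}$, every $\widehat\beta$ that is stationary for the pair $(\widehat\phi,\widehat\lambda)$ in (3) satisfies*
$$\|\widehat\beta-\beta^*\|_q\le Cs^{1/q}\widetilde\lambda/\sqrt{1+\phi^*},\qquad1\le q\le2 .$$

The smallest admissible $\widetilde\lambda$ gives the estimation rate in (8). The choice $\widetilde\lambda=C\sqrt{\log(ep)/n}$ involves neither $s$ nor $\phi^*$, and gives the same rate with $\log(ep)$ in place of $\log(ep/s)$.

## 4 Conclusion

For the Beta regression Lasso, non-convexity does not affect the rate. All stationary points attain the minimax rate, at the sample size familiar from sparse linear regression. The extra factor $\log n$, the localization, and the boundedness condition in [15] can all be removed.

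Some questions remain. We proved uniqueness and the sharp dependence on $\phi^*$ only for bounded $\|\beta^*\|_2$. We do not know whether the sample size must grow with $\phi^*$ as (6) requires. Our results do not cover joint stationary points in $(\beta,\phi)$ with $\phi$ far from $\phi^*$, or scale parameters that depend on covariates.

## Appendix

Standard facts on sub-Gaussian variables, nets and Bernstein's inequality are taken from [18]. Lemmas A.1–A.5 are collected at the end.

### Proof of Lemma 1

Write $w^*=w(t^*)$ and $\xi=w^*\{Z-m(t^*)\}$, and take $Q,V$ from Lemma A.2. We derive two lower bounds on $d\,\ell'(t^*+d)$ and join them.

*A bound for moderate $d$.* By Lemma A.1(ii) and the monotonicity of $m$,
$$d\,w(t^*+d)\{m(t^*+d)-m(t^*)\}\ge w(t^*+d)d^2+\tfrac18\min(d^2,|d|)\ge\tfrac18\min(\tau^2d^2,|d|).$$
For $|d|\le1$, the last step uses $w(t^*+d)\ge w^*/e$. Put $\rho(d)=w(t^*+d)/w^*$. Then (1) gives, for all $d$,
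$$d\,\ell'(t^*+d)\ge H_0(d):=\tfrac18\min(\tau^2d^2,|d|)-\xi\rho(d)d.\tag{9}$$

*A bound for large $d$.* Since $m'\ge1$, the function $\ell'$ has a unique zero $T=m^{-1}(Z)$. Let $x\ge2$ and $t=t^*+x$. On $\{T\ge t\}$ we have $Z\ge m(t)$, so Lemma A.1(i) and (ii) give
$$\ell(t^*)-\ell(t)\ge\int_{t^*}^tw(u)\{m(t)-m(u)\}\,du\ge\int_{t^*}^{t-1}\{w(u)+\tfrac18\}\,du\ge\frac{w^*}2+\frac{x-1}8 .$$
The likelihood ratio $e^{\ell(t^*)-\ell(t)}$ has conditional mean one. Markov's inequality and the symmetry $(t,Y)\mapsto(-t,1-Y)$ yield
$$\mathbf P(|T-t^*|\ge x\mid X)\le2\exp\{-w^*/2-(x-1)/8\}.\tag{10}$$

For $L\ge3$, set $W=1/8$ if $|T-t^*|\le L-1$, and $W=-Q$ otherwise. Then
$$d\,\ell'(t^*+d)\ge W|d|\qquad\text{for }|d|\ge L.\tag{11}$$
Indeed, in the first case $t^*+d$ lies at least one unit beyond $T$ in the direction of $d$, and Lemma A.1(ii) applies with $u=T$. The second case is Lemma A.2(ii).

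By Cauchy–Schwarz, (10) and $Q\le4\tau V$,
$$\mathbf E[W\mid X]\ge\tfrac18-C\sqrt{1+w^*}\,e^{-w^*/4}e^{-(L-2)/16}.$$
The factor $\sqrt{1+w^*}e^{-w^*/4}$ is bounded. We can therefore fix a universal $L$ such that $\mathbf E[W\mid X]\ge1/16$.

*Joining the bounds.* Let $\chi(d)=\min\{1,(L+1-|d|)_+\}$ and
$$H(d)=\chi(d)H_0(d)+\{1-\chi(d)\}W|d|.$$
Property 1 follows from (9) and (11). Property 2 follows from $\mathbf E[\xi\mid X]=0$ and $\mathbf E[W\mid X]\ge1/16$.

For property 3, note that $H(d)=W|d|$ when $|d|\ge L+1$. For $|d|\le L+1$ we have $|\rho|,|\rho'|\le e^{L+1}$. The map $d\mapsto\min(\tau^2d^2,|d|)$ is 2-Lipschitz for every $\tau$. Finally, $|\xi|,|W|\le Q$ and $Q\ge2$. So all three quantities in property 3 are at most $CQ\le4C\tau V$. ∎

### Proof of Theorem 1

We bound the mean of $H(X^\top\Delta)$ from below, bound its sample average from above at nearly stationary points, and compare the two through Lemma A.4.

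*Step 1.* By (A1), (A2) and the Paley–Zygmund inequality, there is $c_0>0$ with $\mathbf P\{(X^\top\Delta)^2\ge\gamma\|\Delta\|_2^2/2\}\ge2c_0$ for all $\Delta$. By Markov's inequality we can choose $C_0$ with $\mathbf P(|t^*|>C_0\|\beta^*\|_2)\le c_0$. Thus
$$\mathbf P\big\{(X^\top\Delta)^2\ge\gamma\|\Delta\|_2^2/2,\ \ |t^*|\le C_0\|\beta^*\|_2\big\}\ge c_0.\tag{12}$$
Since $\mu'(t)\ge e^{-|t|}/4$, we have $\tau^2\ge J/4$ on this event. Property 2 of Lemma 1 now gives, with $c_1$ depending only on $K,\gamma$,
$$PH(X^\top\Delta)\ge c_1\min(J\|\Delta\|_2^2,\|\Delta\|_2)\qquad\text{for all }\Delta\in\mathbb R^p.\tag{13}$$

*Step 2.* Apply Lemma A.3 to $f(d)=|d|$ with $\sigma=1$ and $k=n/\Lambda$, which is at least $s$ by (6). With probability at least $1-Ce^{-c\sqrt n}$,
$$P_n|X^\top\Delta|\le C(\|\Delta\|_2+\lambda\|\Delta\|_1)\qquad\text{for all }\Delta.\tag{14}$$

*Step 3.* Let $\widehat\beta$ be nearly stationary for $(\phi,\lambda)$ with subgradient $z$. Put $\Delta=\widehat\beta-\beta^*$, and let $S$ be the support of $\beta^*$. Since $z^\top\Delta\ge\|\Delta_{S^c}\|_1-\|\Delta_S\|_1$,
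$$\nabla R_n(\widehat\beta,\phi)^\top\Delta\le2\lambda\sqrt s\,\|\Delta\|_2-\tfrac\lambda2\|\Delta\|_1.\tag{15}$$
On the other hand, Lemma A.1(iv) and property 1 of Lemma 1 give
$$(\phi^*/\phi)\nabla R_n(\widehat\beta,\phi)^\top\Delta\ge P_nH(X^\top\Delta)-\zeta P_n|X^\top\Delta|.$$
Take $c$ so small that $\zeta\le c$ implies $\phi^*/\phi\in[\frac12,\frac32]$ and $C\zeta\le\frac18$, with $C$ from (14). Then
$$P_nH(X^\top\Delta)+\tfrac\lambda8\|\Delta\|_1\le\alpha\|\Delta\|_2,\qquad\alpha=3\lambda\sqrt s+C\zeta .$$

*Combining the steps.* By property 3 of Lemma 1 and (13), Lemma A.4 applies with $H_\infty(d)=W|d|$ and $\sigma=C\sqrt{1+\phi^*}$. For $c$ small we have $\alpha\le c_1/4$. Neither the event of that lemma nor (14) involves $\phi$, so (b) holds with probability (7).

Taking $\zeta=0$ and interpolating between $q=1$ and $q=2$ gives the first bound in (a). For $c$ small, it implies $\|\Delta\|_2\le1$. The second bound then follows from Lemma A.1(v). ∎

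### Proof of Theorem 2

Take $\Omega$ from Lemma A.5(iii). Since $p\ge4s$, we have $\log|\Omega|\ge s\Lambda/10$. Consider the parameters $0$ and $a\omega$, $\omega\in\Omega$, where $a^2=c'\Lambda/\{n(1+\phi^*)\}$ and $c'\le1$. They are $s$-sparse and lie in the unit ball. Their pairwise $\ell_q$-distances are at least $a(s/2)^{1/q}$.

The excess risk is the Kullback–Leibler divergence for one observation. By Lemma A.1(v), the divergence of the sample law under $a\omega$ from that under $0$ is therefore at most $Cn(1+\phi^*)a^2s=Cc's\Lambda$. For small $c'$, this is at most $(\log|\Omega|)/100$. Lemma A.5(iv) completes the proof. ∎

### Proof of Theorem 3

Constants may now depend on $B$. We may assume that $n$ is large, since otherwise the claim is empty. Put
$$u=s\lambda^2,\qquad M=e^{C_1\sqrt{\log n}}\ge\log n,$$
with $C_1$ chosen below. Taking $C\ge7C_1$ in the theorem makes $M^6u$ as small as we need. We write $R_n(\beta)$ for $R_n(\beta,\phi^*)$.

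*Step 1.* The conclusion of Theorem 1(a) and the following three statements hold together with probability at least $1-C/n$.

(E1) $\|\nabla R_n(\beta^*)\|_\infty\le\lambda/2$.

This is Lemma A.3 for $f(d)=\xi d$, used with $1$ in place of $s$, $r_1=r_2=1$ and $k=\log(np)/\log(ep)$.

(E2) For all $i$, the loss $\ell_i$ of observation $i$ satisfies $|\ell_i'|,|\ell_i''|\le M$ on $\mathbb R$.

Indeed, Lemmas A.1(i) and A.2 give $\phi^*|Z|\le\phi^*|t^*|+4e^{|t^*|}(1+Q)$. With the required probability, $\max_i|t_i^*|\le C\sqrt{\log n}$ and $\max_iQ_i\le C\log n$. Now use Lemma A.1(iii) and choose $C_1$ large.

(E3) For all $I\subseteq\{1,\dots,n\}$, all $k\ge1$ and all $k$-sparse unit vectors $v$,
$$\frac1n\sum_{i\in I}(X_i^\top v)^2\le C\Big(\frac{M|I|}n+k\lambda^2\Big).$$

For fixed $I$ and $v$, (A1) gives $\mathbf P\{\sum_{i\in I}(X_i^\top v)^2>K^2x\}\le2^{|I|}e^{-x}$. Take $x=C\{|I|\log n+k\log(np)\}$. A union bound over $k$, over $I$, and over $\frac12$-nets on the supports, with at most $(5p)^k$ points in total, gives (E3).

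*Step 2.* We show that stationary points are sparse. Let $\widehat\beta=\beta^*+\Delta$ be stationary. Split $\Delta$ into blocks of $s$ coordinates in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt s\le C\sqrt u$. By (E3),
$$P_n(X^\top\Delta)^2\le CMu.\tag{16}$$

Let $k=\|\widehat\beta\|_0$. On the support of $\widehat\beta$, every entry of $\nabla R_n(\widehat\beta)$ has modulus $\lambda$. If $k\ge1$, then by (E1) some $k$-sparse unit vector $v$ satisfies
$$\lambda\sqrt k/2\le v^\top\{\nabla R_n(\widehat\beta)-\nabla R_n(\beta^*)\}\le M\{P_n(X^\top\Delta)^2\}^{1/2}\{P_n(X^\top v)^2\}^{1/2}.$$
Hence $k\lambda^2\le CM^3u(M+k\lambda^2)$. As $M^3u$ is small, $k\le CM^4s$. So the difference of two stationary points is $k_0$-sparse, for a deterministic integer $k_0\le CM^4s$.

*Step 3.* Put $g(t)=\{1-2\mu(t)\}\ell'(t)$, so that $\ell''\ge\frac14+g$ by Lemma A.1. Under (E2), $|g_i|\le M$ and $|g_i'|\le2M$.

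Since $\ell'(t^*)=-\xi$, we have $\mathbf E[g(t^*)\mid X]=0$ and $|g(t^*)|\le Q$. Let $\bar g=g(t^*)\mathbf 1\{|g(t^*)|\le M\}$. For a unit vector $v$, the variable $(\frac18+\bar g)(X^\top v)^2$ has sub-exponential norm at most $CM$. Its mean is at least
$$\gamma/8-\mathbf E[Q^2(X^\top v)^2]/M\ge3\gamma/32 .$$
Apply Bernstein's inequality on $\frac14$-nets of all supports of size at most $k_0$. Except with probability $2(9p)^{k_0}e^{-cn/M^2}$,
$$P_n\big[(\tfrac18+\bar g)(X^\top v)^2\big]\ge\gamma/16\quad\text{for all $k_0$-sparse unit vectors }v.\tag{17}$$
This probability is at most $C/n$, because $k_0\log(9p)\le CM^4un$ and $M^6u$ is small. Under (E2), $\bar g_i=g_i(t_i^*)$ for all $i$.

*Combining the steps.* Suppose that $\beta^*+\Delta$ and $\beta^*+\Delta'$ are distinct stationary points, and let $v$ be their normalized difference. Let $I$ be the set of $i$ with $\max(|X_i^\top\Delta|,|X_i^\top\Delta'|)>1/(16M)$. By (16), $|I|\le CM^3un$.

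For $\beta$ on the segment between the two points,
$$\ell_i''(X_i^\top\beta)\ge\tfrac18+g_i(t_i^*)-2M\mathbf 1\{i\in I\}.$$
By (17) and (E3), $v^\top\nabla^2R_n(\beta)v\ge\gamma/16-CM^5u>0$. Integrating along the segment gives
$$\{\nabla R_n(\beta^*+\Delta)-\nabla R_n(\beta^*+\Delta')\}^\top(\Delta-\Delta')>0 .$$
But stationarity and the monotonicity of $\partial\|\cdot\|_1$ make the left side non-positive. So there is at most one stationary point, and the minimizer of (2) is one. ∎

### Proof of Theorem 4

Constants may depend on $B$. Put $\varepsilon=Y-\mu(t^*)$ and $\lambda=\widetilde\lambda\sqrt{1+\phi^*}$, so that $\lambda$ satisfies (6). Each event below has at least the probability claimed in the theorem, after adjusting constants.

*Step 1.* By Lemma A.1(i),
$$d\{\mu(t^*+d)-Y\}\ge\widetilde H(d):=\mu'(t^*)(1-e^{-|d|})|d|-\varepsilon d .$$
Let $\widetilde H_\infty(d)=\mu'(t^*)|d|-\varepsilon d$. Both functions are 2-Lipschitz, and they differ by at most 1. By (12), $\widetilde H$ satisfies (13) with $J=1$.

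Put $\Delta=\widetilde\beta-\beta^*$ and $D=\mu(X^\top\widetilde\beta)-\mu(t^*)$. As in (15), the optimality of $\widetilde\beta$ gives
$$P_n\widetilde H(X^\top\Delta)\le P_n[(D-\varepsilon)X^\top\Delta]\le2\widetilde\lambda\sqrt s\,\|\Delta\|_2-\widetilde\lambda\|\Delta\|_1.\tag{18}$$
Lemma A.4 with $\sigma=J=1$ yields $\|\Delta\|_2\le C\widetilde\lambda\sqrt s$ and $\|\Delta\|_1\le C\widetilde\lambda s$.

Lemma A.3 with $f(d)=\varepsilon d$ and $k=ns\widetilde\lambda^2/\Lambda$ then gives $|P_n\varepsilon X^\top\Delta|\le Cs\widetilde\lambda^2$. Since $D^2\le D\,X^\top\Delta/4$, it follows from (18) that
$$P_nD^2\le Cs\widetilde\lambda^2.\tag{19}$$

*Step 2.* The moments of the Beta distribution give
$$\nu:=\mathbf E\,Y(1-Y)=\phi^*\mathbf E\varepsilon^2=\frac{\phi^*}{1+\phi^*}\mathbf E\mu'(t^*)\in[c,\tfrac14].$$
By Lemma A.5(v), $\phi^*\varepsilon^2$ has a universally bounded sub-exponential norm. By Bernstein's inequality, both $P_nY(1-Y)$ and $\phi^*P_n\varepsilon^2$ lie within $\widetilde\lambda\sqrt s$ of $\nu$, except with probability $4e^{-cns\widetilde\lambda^2}$. The triangle inequality and (19) give
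$$\big|\{\phi^*P_n(\varepsilon-D)^2\}^{1/2}-\{\phi^*P_n\varepsilon^2\}^{1/2}\big|\le C\lambda\sqrt s .$$
As $\lambda\sqrt s$ is small, we obtain $|\phi^*/\widehat\phi-1|\le C\lambda\sqrt s$, and hence $|\widehat\lambda-\lambda|\le\lambda/2$.

*Combining the steps.* A stationary point for $(\widehat\phi,\widehat\lambda)$ is therefore nearly stationary for $(\widehat\phi,\lambda)$. Apply Theorem 1(b) with $\zeta\le C\lambda\sqrt s$ and $J\ge c(1+\phi^*)$, and interpolate in $q$. ∎

### Auxiliary Results

**Lemma A.1** (Derivatives of the loss). *Statements (i)–(iii) hold at any scale $\phi>0$, which is suppressed in $w,m,\ell$.*

*(i) $w(t)/w(u)\le e^{|t-u|}$, $\ w+\frac14\le wm'\le w+1$, and $|m(t)-t|\le1/w(t)$.*

*(ii) $w(t)|m(t)-m(u)|\ge w(t)|t-u|+\frac18\min(|t-u|,1)$.*

*(iii) $\ell''=wm'+(1-2\mu)\ell'$, and $|\ell'|,|\ell''|\le2+\phi(1+|Z|)$.*

*(iv) $|(\phi^*/\phi)\ell'_\phi(t)-\ell'_{\phi^*}(t)|\le|\phi^*/\phi-1|$ for all $t$.*

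*(v) Under (A1), $R(\beta^*+\Delta)-R(\beta^*)\le C(1+\phi^*)\|\Delta\|_2^2$ whenever $\|\Delta\|_2\le1$.*

*Proof.* We use the classical inequalities
$$\log x-\frac1x\le\Psi(x)\le\log x,\qquad\frac1x+\frac1{2x^2}\le\Psi'(x)\le\frac1x+\frac1{x^2}\qquad(x>0).\tag{20}$$

(i) The first claim follows from $(\log w)'=1-2\mu$. With $a=\phi\mu$ and $b=\phi(1-\mu)$, we have $m'=w\{\Psi'(a)+\Psi'(b)\}$ and $t=\log(a/b)$. Also $1/a+1/b=1/w$ and $1/(2w^2)\le1/a^2+1/b^2\le1/w^2$. Now apply (20).

(ii) Integrate $w(t)m'(v)\ge w(t)+e^{-|t-v|}/4$ over $v$ between $u$ and $t$, and use $1-e^{-x}\ge\min(x,1)/2$.

(iii) The identity follows by differentiating (1). By (i),
$$|\ell'(t)|\le1+w(t)|t|+w(t)|Z|\le1+\phi/e+\phi|Z|/4 .$$
Also $|\ell''|\le1+\phi/4+|\ell'|$.

(iv) The difference equals $\phi^*\mu'(t)\{m_\phi(t)-m_{\phi^*}(t)\}$. By (20),
$$|\partial_xm_x|=|\mu\Psi'(x\mu)-(1-\mu)\Psi'(x(1-\mu))|\le1/(x^2\mu').$$
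Integrate over $x$ between $\phi$ and $\phi^*$.

(v) Let $d=X^\top\Delta$. Since $\mathbf E[Z\mid X]=m(t^*)$, the conditional excess loss is $\int_{t^*}^{t^*+d}\int_{t^*}^uw(u)m'(v)\,dv\,du$. By (i), this is at most $(1+\phi^*)e^{|d|}d^2$. Take expectations, using Cauchy–Schwarz and (A1). ∎

**Lemma A.2** (A one-sided envelope). *Let $\xi=w(t^*)\{Z-m(t^*)\}$. There are functions $Q\ge2$ and $V$ of $(X,Y)$ such that*

*(i) $\mathbf E[\xi\mid X]=0$ and $|\xi|\le Q$;*

*(ii) $d\,\ell'(t^*+d)\ge-Q|d|$ for all $d\in\mathbb R$;*

*(iii) $Q\le4\tau V$, where $V-2$ is standard exponential and independent of $X$.*

*Proof.* Work conditionally on $X$. Let $\mu^*=\mu(t^*)$, $a=\phi^*\mu^*$ and $b=\phi^*(1-\mu^*)$. Define the centered variables
$$U_0=-a\{\log Y-\Psi(a)+\Psi(\phi^*)\},\qquad U_1=-b\{\log(1-Y)-\Psi(b)+\Psi(\phi^*)\},$$
and set $Q=2+|U_0|+|U_1|$.

(i) This follows from $\xi=-(1-\mu^*)U_0+\mu^*U_1$.

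(ii) By symmetry, it suffices to show $-\ell'(t)\le Q$ for $t\ge t^*$. Write $\mu=\mu(t)$. By (20), $m(t)\ge t-1/(\phi^*\mu)$, so $-\ell'(t)\le1+w(t)(Z-t)$. This is at most 1 when $Y\le\mu$.

When $Y>\mu$, put $G=\log\{(1-\mu)/(1-Y)\}>0$. Then $\mu\log(Y/\mu)\le Y-\mu\le(1-\mu)G$. Hence
$$w(t)(Z-t)=\phi^*(1-\mu)\{\mu\log(Y/\mu)+\mu G\}\le\phi^*(1-\mu)G\le b\log\frac{1-\mu^*}{1-Y}\le U_1+1 .$$
The last two steps use $\mu\ge\mu^*$ and (20).

(iii) Let $|\theta|\le\frac12$ and $a'=(1-\theta)a$. By (20),
$$\frac{d^2}{d\theta^2}\log\mathbf Ee^{\theta U_0}=a^2\{\Psi'(a')-\Psi'(a'+b)\}\le\frac{a^2}{a'^2}+\frac{a^2b}{a'(a'+b)}\le4+\frac{4ab}{\phi^*}=4\tau^2 .$$
So $\mathbf Ee^{\theta U_0}\le e^{2\tau^2\theta^2}$, and thus $\mathbf Ee^{|U_0|/(2\tau)}\le2e^{1/2}$. The same holds for $U_1$. By Cauchy–Schwarz, $\mathbf Ee^{Q/(4\tau)}\le2e\le e^2$.

The survival function $S_X(x)=\mathbf P(Q>x\mid X)$ therefore satisfies $S_X(x)\le e^{2-x/(4\tau)}$. It is continuous, because $Q$ is a piecewise analytic function of $Y$ that is constant on no interval. So $S_X(Q)$ is uniform given $X$, and $V=2-\log S_X(Q)$ has the stated properties. ∎

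Call $f(d)=f(d;X,Y)$ *$\sigma$-regular* if $f(0)=0$ and $f$ is $\sigma V$-Lipschitz in $d$.

**Lemma A.3** (Uniform deviations). *Assume (A1). Let $f$ be $\sigma$-regular, let $k\ge s$ be real, and let $r_1,r_2>0$. With probability at least $1-4e^{-k\Lambda}-Ce^{-c\sqrt n}$,*
$$\sup_{\|\Delta\|_1\le r_1,\ \|\Delta\|_2\le r_2}|(P_n-P)f(X^\top\Delta)|\le C\sigma\sqrt{\Lambda/n}\,(r_1+\sqrt k\,r_2).$$
*If $f$ is positively homogeneous, then with the same probability the bound holds for all $\Delta$ at once, with $r_1=\|\Delta\|_1$ and $r_2=\|\Delta\|_2$. Here $s$ may be any integer in $[1,p]$.*

*Proof.* We first show that
$$\mathbf P(P_nV^2>42)\le Ce^{-c\sqrt n}.\tag{21}$$
Let $E=V-2$, $U=E^2\mathbf 1\{E\le\sqrt n\}$ and $\theta=1/(2\sqrt n)$. Then $\mathbf Ee^{\theta U}\le1+\theta\,\mathbf E[E^2e^{E/2}]=1+16\theta$, so $\mathbf P(P_nU>17)\le e^{-\sqrt n/2}$. Also $\mathbf P(\max_iE_i>\sqrt n)\le ne^{-\sqrt n}$. Since $V^2\le8+2E^2$, (21) follows.

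Rounding up, we may take $k$ to be an integer. Let $\epsilon_i$ be independent Rademacher signs, and put
$$\Sigma=\sup_\Delta\Big|\sum_i\epsilon_if_i(X_i^\top\Delta)\Big|,\qquad G=\sigma\sum_i\epsilon_iV_iX_i,\qquad r=r_2+r_1/\sqrt k .$$
Condition on $V_1,\dots,V_n$ with $P_nV^2\le42$. This leaves the law of the $X_i$ unchanged, so $\mathbf Ee^{G^\top v}\le e^{Cn\sigma^2\|v\|_2^2}$ for all $v$.

Let $I$ index the $\min(k,p)$ entries of $G$ that are largest in modulus. Then $\|G_{I^c}\|_\infty\le\|G_I\|_2/\sqrt k$, and so
$$|G^\top\Delta|\le r\|G_I\|_2\le2r\max_{v\in\mathcal N}G^\top v .$$
Here $\mathcal N$ is a union of $\frac12$-nets of the unit spheres on all supports of that size, with $|\mathcal N|\le(5ep/s)^k\le e^{3k\Lambda}$.

Given the data, apply Lemma A.5(ii) to the contractions $x\mapsto f_i(x/(\sigma V_i))$. Averaging, still conditionally on the $V_i$, gives for all $\theta>0$
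$$\mathbf Ee^{\theta\Sigma}\le\mathbf E\exp\big(2\theta\sup_\Delta|G^\top\Delta|\big)\le\exp(3k\Lambda+C\theta^2n\sigma^2r^2).$$
Thus $\Sigma\le C\sigma r\sqrt{nk\Lambda}$ with conditional probability at least $1-e^{-k\Lambda}$.

Since $\operatorname{Var}f(X^\top\Delta)\le C\sigma^2r_2^2$ and $k\Lambda\ge1$, Lemma A.5(i) and (21) give the first claim. For the second, take $r_1=\sqrt k$, $r_2=1$ and rescale $\Delta$. ∎

**Lemma A.4** (Peeling over all of $\mathbb R^p$). *Assume (A1) and $1\le J\le\sigma^2$. Let $H$ and $H_\infty$ be $\sigma$-regular, with $H_\infty$ positively homogeneous and $|H-H_\infty|\le\sigma V$. Let $H$ satisfy (13), where without loss of generality $c_1\le\frac18$. There are $C,c>0$, depending only on $K,c_1$, such that the following holds if $C\sigma\sqrt{\Lambda/n}\le\lambda\le1/\sqrt s$. With probability at least*
$$1-C\log(2\sigma)e^{-cns\lambda^2/\sigma^2}-Ce^{-c\sqrt n},$$
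*for all $\Delta\in\mathbb R^p$ and all $\alpha\in[\lambda\sqrt s,c_1/4]$,*
$$P_nH(X^\top\Delta)+\tfrac\lambda8\|\Delta\|_1\le\alpha\|\Delta\|_2\quad\Longrightarrow\quad\|\Delta\|_2\le\frac{C\alpha}J,\quad\|\Delta\|_1\le\frac{C\alpha^2}{\lambda J}.$$

*Proof.* Put $\lambda_0=\sigma\sqrt{\Lambda/n}$. We may assume $\lambda_0\le\kappa\lambda$, for a constant $\kappa\le1$ chosen below. Define
$$\delta(\Delta)=\lambda\|\Delta\|_1+\min(J\|\Delta\|_2^2,\|\Delta\|_2),\qquad x_j=2^js\lambda^2/J .$$
Then $\|\Delta\|_1\le\delta/\lambda$ and $\|\Delta\|_2\le\max(\sqrt{\delta/J},\delta)$. Let $N$ be the first index with $x_N\ge40\sigma/c_1$. We claim that, with the stated probability,
$$|(P_n-P)H(X^\top\Delta)|\le c_1\delta(\Delta)/2\qquad\text{whenever }\delta(\Delta)>x_0.\tag{22}$$

*The range $\delta\le x_N$.* For $1\le j\le N$, let $y_j=\min(2^js\lambda^2,1)$. Apply Lemma A.3 with
$$r_1=x_j/\lambda,\qquad r_2=x_j/\sqrt{y_j},\qquad k=\kappa^2y_j/\lambda_0^2\ge s .$$
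The deviation on $\{\delta\le x_j\}$ is then at most $2C\kappa x_j$, which is at most $c_1x_j/4$ for small $\kappa$. This proves (22) on $\{x_{j-1}<\delta\le x_j\}$.

The failure probabilities add up to at most
$$4\sum_{j=1}^Ne^{-\kappa^2ny_j/\sigma^2}+CNe^{-c\sqrt n}.$$
Since $\kappa^2ns\lambda^2/\sigma^2\ge1$, the terms with $y_j<1$ sum to at most $Ce^{-\kappa^2ns\lambda^2/\sigma^2}$. The other terms have $\sigma^{-2}\le x_j\le80\sigma/c_1$, so there are at most $C\log(2\sigma)$ of them. Each is at most $e^{-\kappa^2ns\lambda^2/\sigma^2}$. Finally, $N\le C\log(2n)$, because $J/\lambda^2\le n$ and $\sigma\le\sqrt n$.

*The range $\delta>x_N$.* Here $\delta\ge1$, so $\|\Delta\|_2\le\delta$. The homogeneous case of Lemma A.3, with $k=\kappa^2/\lambda_0^2$, gives for all such $\Delta$
$$|(P_n-P)H_\infty(X^\top\Delta)|\le2C\kappa\delta\le c_1\delta/4 ,$$
except with probability $4e^{-\kappa^2n/\sigma^2}+Ce^{-c\sqrt n}$. Outside the event in (21), the deviation of $H-H_\infty$ is at most $\sigma(\sqrt{42}+3)\le10\sigma\le c_1\delta/4$. This completes the proof of (22).

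*The implication.* Let $\Delta$ satisfy its left side, and suppose $\delta>x_0$. By (13) and (22),
$$c_1\delta/2\le\alpha\|\Delta\|_2\le\alpha\sqrt{\delta/J}+c_1\delta/4 .$$
So $\delta\le16\alpha^2/(c_1^2J)$. This bound also holds when $\delta\le x_0$, since $x_0\le\alpha^2/J$. Both conclusions now follow from $\|\Delta\|_1\le\delta/\lambda$ and $\|\Delta\|_2\le\max(\sqrt{\delta/J},\delta)$. ∎

**Lemma A.5** (Results quoted from the literature). *Let $\epsilon_i$ be independent Rademacher signs.*

*(i) [17, Lemma 2.3.7] If $\sup_f\operatorname{Var}f\le nx^2/8$, then*
$$\mathbf P\Big\{\sup_f|(P_n-P)f|>x\Big\}\le4\,\mathbf P\Big\{\sup_f\Big|\sum_i\epsilon_if(X_i,Y_i)\Big|>nx/4\Big\}.$$

*(ii) [6, Theorem 4.12] If $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$, $\mathcal T\subset\mathbb R^n$ is bounded and $\theta>0$, then*
$$\mathbf E\exp\Big(\theta\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_i\varphi_i(t_i)\Big|\Big)\le\mathbf E\exp\Big(2\theta\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big|\Big).$$

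*(iii) [10, Lemma 4.10] For $1\le s\le p/4$, there is a set $\Omega\subset\{0,1\}^p$ of vectors with $s$ ones, with pairwise Hamming distances exceeding $s/2$ and $\log|\Omega|\ge0.233\,s\log(p/s)$.*

*(iv) [16, Theorem 2.5] Let $\theta_0,\dots,\theta_N$, $N\ge2$, have pairwise distances at least $2r$, and let $\mathrm{KL}(\mathbf P_{\theta_j}\,\|\,\mathbf P_{\theta_0})\le(\log N)/100$ for all $j$. Then, under some $\theta_j$, any given estimator has error at least $r$ with probability at least $1/3$.*

*(v) [9] A Beta variable $Y$ with shape parameters $a,b$ satisfies $\mathbf Ee^{\theta(Y-\mathbf EY)}\le\exp[\theta^2/\{8(a+b+1)\}]$ for all $\theta\in\mathbb R$.*
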